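\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\CEA}{\operatorname{CEA}}

\title{The Cheapest Claims Rules to Enforce\\ When Deeper Audits Cost More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained equal awards (CEA) is known to be the cheapest equal-treatment rule to enforce when privately known claims take two values. We let claims range over an interval. The authority checks, adaptively and possibly imperfectly, whether a claim reaches a chosen level. Higher levels cost strictly more, true assertions always pass, and an exposed liar pays a fixed sanction. Suppose that all claimants face the same technology. If the cost is convex, or the marginal cost is bounded away from zero and the sanction is large enough, then CEA is the unique cheapest rule to implement in dominant strategies, problem by problem, among all efficient and claim-bounded rules. No equity axiom is needed. We give the exact condition for CEA to be cheapest and show that no rule is cheapest everywhere when it fails. If technologies differ across classes of two or more claimants, the rules that can be uniquely cheapest are exactly the fixed-path rules that treat members of a class alike.
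\end{abstract}

\section{Introduction}

A claims rule tells an authority how to share an estate that cannot honor every claim \citep{ONeill1982,Thomson2019}. Before paying, the authority needs some assurance that the claims are real, and the expense depends on how much of each claim must be established. One invoice may show that a creditor is owed at least a thousand dollars. Showing that she is owed a million may take the whole ledger.

Rules differ in which of these facts they use. Given an estate $E$ and claims $c_1,\ldots,c_n$ whose sum exceeds it, the constrained equal awards rule (CEA) and the proportional rule pay
\[
 \CEA_i(E,c)=\min\{c_i,\lambda\},\qquad P_i(E,c)=\frac{Ec_i}{\sum_j c_j},
\]
where $\lambda$ exhausts the estate. The \emph{fixed-path rules} of \citet{Moulin1999} replace the common cap $\lambda$ with personal caps $g_i(\lambda)$ that rise together along a given curve. They include weighted CEA and priority rules.

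\citet{Ertemel2026} proposes to choose among rules by the auditing needed to make truthful claims weakly dominant. When every claim is one of two numbers and audits are perfect and simultaneous, that paper shows that CEA is the only equal-treatment rule that minimizes audits at every profile. It leaves open what is selected with richer claims, unequal evidence or sanctions, and adaptive or imperfect audits. The two-value restriction matters most. With two claim levels there are no intermediate lies, and an equal-treatment rule that pays the low claim has nothing left to decide.

We treat these extensions together. Each claim lies in an interval. A \emph{check} tests whether a claim reaches a level chosen by the authority, at a cost $k$ that increases strictly with the level. A check may miss a false assertion but never rejects a true one. Checks can be randomized, repeated, and chosen in light of earlier results, and an exposed liar pays a sanction $p$. On a two-point claim set there is only one level to test, and a perfect check is the audit of \citet{Ertemel2026}. We call a rule \emph{audit-minimal} if no efficient and claim-bounded rule is cheaper to enforce at any problem.

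Our first result concerns claimants who share one claim interval and one technology. The technology determines an explicit function $\Phi$ of a single award. Theorem~\ref{thm:cea} shows that CEA is audit-minimal if $\Phi$ is convex and that no rule is audit-minimal otherwise, even if only equal-treatment rules compete. Under strict convexity, every other rule costs strictly more at every problem where its awards differ from those of CEA. This holds for every sanction when $k$ is convex. It also holds, despite set-up costs or economies of scale, when $pk'\ge2k$. The savings can be large. With linear costs, no certified amounts, and many small claimants, the proportional rule costs more than CEA by a factor of at least about the reciprocal of the recovery rate.

Our second result identifies everything that the criterion can select when technologies differ across classes of at least two claimants. By Theorem~\ref{thm:path}, a rule is uniquely audit-minimal for some such technology if and only if it is a fixed-path rule that treats members of a class alike.

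Both answers are familiar from rationing with single-peaked preferences. There strategy-proofness, efficiency, and symmetry give the uniform rule \citep{Sprumont1991,Ching1994}, and replacing symmetry with consistency and resource monotonicity gives the fixed-path rules \citep{Moulin1999}. Our claimants always want more money, and these properties come out of cost minimization. We borrow three arguments: the lone-liar inequality of \citet{Ertemel2026}, the induction of \citet{Ching1994}, and the correspondence between fixed paths and separable concave welfare functions in \citet{Stovall2014}. Pass--fail tests follow the literature on probabilistic verification \citep{Caragiannis2012,BallKattwinkel2025}, and paying for them follows \citet{Townsend1979}, \citet{BorderSobel1987}, and \citet{BenPorath2014}. \citet{Zumer2026} study truthful claims without audits. Their claimants bear linear litigation costs, and a rule from the Talmud family is truthful for the widest range of cost rates.

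To see the logic, suppose that a claimant is awarded $x$. Had her claim been $t<x$, honesty would have paid at most $t$, so the authority must deter a gain of at least $x-t$, and only checks above level $t$ do so. Adding over $t$ gives the cost $\Phi(x)$. A rule avoids any further cost only if each award is the claim truncated at a cap, so that nothing above the award needs proof. Moreover, one more dollar of award raises the gain of every lower type at once. This makes large awards expensive at the margin and favors equal caps.

\section{Model}

The claimants are $N=\{1,\ldots,n\}$, with $n\ge2$. Claimant $i$ privately knows her claim $c_i\in[L_i,H_i]$, where $0\le L_i<H_i$, and reports $r_i\in[L_i,H_i]$. The amount $L_i$ is certified and may be zero. A \emph{problem} is a pair $(E,r)$ with $\sum_iL_i\le E\le\sum_iH_i$. Its efficient and claim-bounded award vectors are
\[
 X(E,r)\equiv\Bigl\{x:\ 0\le x_i\le r_i\text{ for all }i,\quad \sum_ix_i=\min\Bigl\{E,\sum_ir_i\Bigr\}\Bigr\}.
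\]
A \emph{rule} $F$ selects $F(E,r)\in X(E,r)$ at every problem. We omit $E$ when it is held fixed. A rule need not be continuous or pay the certified amounts. It satisfies \emph{equal treatment of equals} (ETE) if equal reports always receive equal awards, and we impose this only where stated.

A \emph{path} is a continuous, coordinatewise nondecreasing map $g$ on an interval $[0,\Lambda]$, with $g_i(0)=L_i$ and $g_i(\Lambda)=H_i$. Its fixed-path rule is
\[
 F_i^g(E,r)\equiv\min\{r_i,g_i(\lambda)\},\qquad\text{where }\sum_j\min\{r_j,g_j(\lambda)\}=\min\Bigl\{E,\sum_jr_j\Bigr\}.
\]
All solutions $\lambda$ give the same awards. If all coordinates of $g$ coincide, $F^g$ is CEA. For profiles $s\le r$,
\begin{equation}\label{eq:mono}
 F_i^g(s)\ge\min\{s_i,F_i^g(r)\}\ \text{ for all }i,
 \qquad\text{and}\qquad
 F^g(s)=F^g(r)\ \text{ if }F^g(r)\le s.
\end{equation}
The first statement holds because $\lambda$ can be taken at least as large at $s$ as at $r$. The second follows because the total paid at $s$ is no larger than at $r$.

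Claimant $i$'s \emph{technology} consists of a cost function $k_i$, an accuracy $\theta_i\in(0,1]$, and a sanction $p_i>0$. The function $k_i$ on $[L_i,H_i]$ is strictly increasing and left-continuous, with $k_i(L_i)=0$. Equivalently, $k_i(t)=\nu_i([L_i,t))$ for a finite measure $\nu_i$ on $[L_i,H_i)$ that is positive on every nondegenerate interval. An atom at $L_i$ is a set-up cost. Two claimants are \emph{identical} if they have the same interval and technology; their claims may of course differ.

The authority keeps a profile $s$ of \emph{standing claims}, initially $r$. It may check $i$ at any level $t\in(L_i,s_i]$ at cost $k_i(t)$. If $c_i\ge t$, the check is passed. If $c_i<t$, it is failed with probability $\theta_i$, independently of everything else. A failure \emph{exposes} $i$: her claim is revealed, $s_i$ becomes $c_i$, and she pays $p_i$. An \emph{audit policy} draws a random seed and then chooses each next check, or stops, as a function of the problem, the seed, and the results so far. At each problem it is measurable and stops almost surely. The awards are then $F(E,s)$. Costs and sanctions do not change the estate, and each claimant maximizes her expected award less her expected sanction.

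A policy makes $F$ \emph{dominant-strategy incentive compatible} (DSIC) if reporting $c_i$ is optimal for every $i$, whatever the estate, the true claims, and the others' reports. Let $A_F(E,r)$ be the infimum, over such policies, of the expected cost of checks when $c=r$. It is infinite if there is no such policy. We use the criterion of \citet{Ertemel2026}, without restricting the competitors to satisfy ETE.

\begin{definition}[Audit-minimality]
A rule $F$ is \emph{audit-minimal} if $A_F(E,r)\le A_G(E,r)$ for every rule $G$ and every problem $(E,r)$. It is \emph{audit-minimal among ETE rules} if it satisfies ETE and these inequalities hold for every $G$ that satisfies ETE.
\end{definition}

Two functions summarize a technology. Let $\ell_i(m)$ equal $(1-\theta_i)^m$ at integers $m\ge0$, with $0^0=1$, and be linear in between. It is convex, and strictly decreasing while positive. Define $\psi_i(z)=0$ for $z\le0$, and define $\psi_i(z)$ for $z>0$ by
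\[
 \ell_i\bigl(\psi_i(z)\bigr)=\frac{p_i}{p_i+z}.
\]
As we shall see, this is the expected number of checks needed to deter a gain of $z$. For perfect checks, $\psi_i(z)=z/(z+p_i)$. In general, dropping subscripts, wherever $j<\psi(z)<j+1$ for an integer $j\ge0$,
\begin{equation}\label{eq:psi}
 \psi'(z)=\frac{p}{\theta(1-\theta)^j(p+z)^2}\le\frac1{\theta(p+z)},
 \qquad
 \psi''(z)=-\frac{2\psi'(z)}{p+z}.
\end{equation}
The inequality uses $p/(p+z)\le(1-\theta)^j$. Thus $\psi$ is Lipschitz and strictly increasing on $[0,\infty)$, and $\psi'$ jumps upward where two pieces meet. The \emph{enforcement cost of an award} $x\in[0,H_i]$ is
\[
 \Phi_i(x)\equiv\int\psi_i(x-t)\,\nu_i(dt).
\]
It is Lipschitz, zero on $[0,L_i]$, and strictly increasing on $[L_i,H_i]$. Statements about its convexity refer to $[L_i,H_i]$. For example, $L=0$, $\theta=1$, and $k(t)=t$ give $\Phi(x)=x-p\ln(1+x/p)$. We write $z_+$ for $\max\{z,0\}$.

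\section{Results}

\begin{lemma}[Cost floor]\label{lem:floor}
If some policy makes $F$ DSIC, then at every problem
\begin{equation}\label{eq:floor}
 A_F(r)\ \ge\ \sum_i\int_{[L_i,r_i)}\psi_i\bigl(F_i(r)-F_i(t,r_{-i})\bigr)\,\nu_i(dt)\ \ge\ \sum_i\Phi_i\bigl(F_i(r)\bigr).
\end{equation}
If the two outer terms are equal at $r$, then
\begin{equation}\label{eq:cap}
 F_i(t,r_{-i})=\min\{t,F_i(r)\}\qquad\text{for all }i\text{ and all }t\in(L_i,r_i].
\end{equation}
\end{lemma}

\begin{proof}
Fix a DSIC policy. If $i$ understates her claim and the others are truthful, no check fails. Hence $F_i(\cdot,r_{-i})$ is nondecreasing.

Given the seed, consider the list of checks made at $r$ when all are passed. Let $M_i(t)$ count the checks of $i$ on this list whose level exceeds $t$. A check at level $u$ costs $\nu_i([L_i,u))$, so by Tonelli's theorem the expected cost when $c=r$ is
\begin{equation}\label{eq:layers}
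 \sum_i\int\mathbb E[M_i(t)]\,\nu_i(dt).
\end{equation}
Now let the true profile be $(t,r_{-i})$ with $t<r_i$, and put $\Delta=F_i(r)-F_i(t,r_{-i})\ge0$. If $i$ reports $r_i$, the authority follows the list until she fails. She therefore escapes with probability $e=\mathbb E[\ell_i(M_i(t))]$. Relative to truth, she gains $\Delta$ if she escapes and loses $p_i$ otherwise, so DSIC requires $e\le p_i/(p_i+\Delta)$. If $\mathbb E[M_i(t)]$ is finite, Jensen's inequality gives $\ell_i(\mathbb E[M_i(t)])\le e$. In either case $\mathbb E[M_i(t)]\ge\psi_i(\Delta)$, which proves the first inequality. The second holds because $F_i(t,r_{-i})\le t$ and $F_i(r)\le r_i$.

Finally, $F_i(t,r_{-i})\le\min\{t,F_i(r)\}$ for all $t\le r_i$. If this is strict at some $t>L_i$, monotonicity makes it strict on an interval just below $t$. That interval has positive measure, so the second inequality in \eqref{eq:floor} is strict.
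\end{proof}

To reach the floor, a single random schedule must deter every lie with no slack. A \emph{spot audit of $i$ for the amount} $x\in[L_i,s_i]$ draws $U$ uniformly from $(0,1)$ and checks $i$, until she fails, at the levels
\[
 x-\psi_i^{-1}(j+U),\qquad\text{for all integers }j\ge0\text{ with }j+U<\psi_i(x-L_i).
\]
For $t\ge L_i$ and $m=\psi_i(x-t)$, the $j$th level exceeds $t$ exactly when $j+U<m$. The number of such levels is $\lfloor m\rfloor$ or $\lfloor m\rfloor+1$ and has mean $m$. Hence a claimant with true claim $t$ escapes with probability
\begin{equation}\label{eq:escape}
 \ell_i(m)=\frac{p_i}{p_i+(x-t)_+}.
\end{equation}
As in \eqref{eq:layers}, the audit of a truthful claimant costs $\Phi_i(x)$ in expectation.

For a fixed-path rule, let the policy $\alpha^*$ proceed in rounds. Each round computes provisional awards $x=F^g(s)$ and spot-audits every $i$ for $x_i$, with fresh independent draws. The policy stops after the first round in which nobody is exposed. There are at most $n+1$ rounds, and only one if reports are truthful.

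\begin{lemma}[Attainment]\label{lem:attain}
For every path $g$, the policy $\alpha^*$ makes $F^g$ DSIC and costs $A_{F^g}(r)=\sum_i\Phi_i(F_i^g(r))$ at every problem. Consequently,
\begin{equation}\label{eq:value}
 \min_FA_F(E,r)=\min_{x\in X(E,r)}\sum_i\Phi_i(x_i),
\end{equation}
and every minimizer on the right has $x_i\ge L_i$ for all $i$.
\end{lemma}

\begin{proof}
Fix $i$, the true claims, and the others' reports. Compare two reports $u<v$ of $i$, one of which is $c_i$, using the same random draws for both. In a round with $F_i^g(v,s_{-i})\le u$, the two reports give the same provisional awards by \eqref{eq:mono}. The checks and their results are then the same, and $i$ passes because $u\le c_i$. If the policy stops in such a round, the reports pay the same.

Otherwise, condition on the history up to the first round with $F_i^g(v,s_{-i})>u$. By \eqref{eq:mono}, $F_i^g(u,s_{-i})=u$, and later corrections of other claims cannot lower $i$'s award. Report $u$ is never exposed, so it pays exactly $u$. If $c_i=v$, report $v$ is never exposed either and pays more than $u$.

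It remains to consider $c_i=u$ and report $v$. Take any round from this point on that $i$ enters unexposed, and write her provisional award as $u+z$, where $z>0$. Credit her with $-p_i$ if she is exposed in that round, with $z$ if the round is the last, and with zero otherwise. Her final payoff is at most $u$ plus the sum of these credits. By \eqref{eq:escape}, the conditional expectation of each credit is at most
\[
 \frac{p_i}{p_i+z}\,z-\frac{z}{p_i+z}\,p_i=0.
\]
Report $v$ thus pays at most $u$ in expectation, and $\alpha^*$ makes $F^g$ DSIC. At truthful reports its single round costs $\sum_i\Phi_i(F_i^g(r))$, which is $A_{F^g}(r)$ by Lemma~\ref{lem:floor}.

Let $x$ attain the right side of \eqref{eq:value}. If $x_i<L_i$, then $x_j>L_j$ for some $j$, and a small transfer from $j$ to $i$ lowers the objective. Hence $x_i\ge L_i$ for all $i$, and some path $g$ passes through $x$. For this path $F^g(E,r)=x$. Together with Lemma~\ref{lem:floor}, this proves \eqref{eq:value}.
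\end{proof}

By Lemmas~\ref{lem:floor} and~\ref{lem:attain}, an audit-minimal rule must select a minimizer in \eqref{eq:value} and satisfy \eqref{eq:cap} at every problem. The path used to prove \eqref{eq:value} depends on the problem, so such a rule need not exist.

\begin{lemma}[Convexity]\label{lem:convex}
\leavevmode
\begin{enumerate}[label=(\roman*)]
 \item If every $\Phi_i$ is strictly convex, let $g_i(\lambda)$ minimize $\Phi_i(x)-\lambda x$ on $[L_i,H_i]$. Then $F^g$ is audit-minimal, and $A_F(E,r)>A_{F^g}(E,r)$ whenever $F(E,r)\ne F^g(E,r)$.
 \item If every $\Phi_i$ is convex, then $F^g$ is audit-minimal for some path $g$ whose coordinates agree for identical claimants.
 \item If an audit-minimal rule exists and $i$ is identical to another claimant, then $\Phi_i$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $g_i$ is continuous and nondecreasing. It equals $L_i$ at $\lambda=0$ and $H_i$ once $\lambda$ exceeds the Lipschitz constant of $\Phi_i$, so $g$ is a path. For $\lambda\ge0$, the award $\min\{r_i,g_i(\lambda)\}$ minimizes $\Phi_i(x)-\lambda x$ on $[0,r_i]$. All vectors in $X(E,r)$ have the same sum, so $F^g(E,r)$ is a minimizer in \eqref{eq:value}. It is the only one, because all minimizers lie in $\prod_i[L_i,H_i]$, where the objective is strictly convex. Lemmas~\ref{lem:floor} and~\ref{lem:attain} give both conclusions.

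(ii) Apply the construction in (i) to $\Phi_i(x)+\varepsilon(x-L_i)_+^2$. Parametrize the resulting path $g^\varepsilon$ by $\sum_i(g_i^\varepsilon-L_i)$, so that its coordinates are $1$-Lipschitz on an interval that does not depend on $\varepsilon$. By the Arzel\`a--Ascoli theorem, $g^\varepsilon$ converges uniformly to a path $g$ along some sequence $\varepsilon\to0$. Identical claimants have the same coordinates throughout. At any given problem, the parameters $\lambda$ converge along a further subsequence, on which $F^{g^\varepsilon}(E,r)\to F^g(E,r)$. Since these vectors minimize the perturbed objectives, $F^g(E,r)$ is a minimizer in \eqref{eq:value}. Lemma~\ref{lem:attain} applies.

(iii) Let $F$ be audit-minimal, let $i$ and $j$ be identical, and suppose that their common function $\Phi$ is not convex. As it is continuous, there are $y<w$ in their interval, with midpoint $m$, such that
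\begin{equation}\label{eq:nonconvex}
 \Phi(y)+\Phi(w)<2\Phi(m).
\end{equation}
Let every other claimant $h$ report $L_h$, and let $E=2m+\sum_{h\ne i,j}L_h$. By Lemma~\ref{lem:attain}, $F$ pays these claimants in full. At $(r_i,r_j)=(w,w)$, one of the two, say $i$, receives at least $m$. By \eqref{eq:cap}, she receives $m$ at $(r_i,r_j)=(m,w)$, and therefore so does $j$. But the awards $(y,w)$ are feasible there and are cheaper by \eqref{eq:nonconvex}, a contradiction.
\end{proof}

When all claimants are identical, we drop the subscripts on their intervals and technologies.

\begin{theorem}[CEA or no rule]\label{thm:cea}
Let all claimants be identical. The policy $\alpha^*$ makes CEA DSIC at cost $\sum_i\Phi(\CEA_i(E,r))$, and no other rule satisfying ETE is weakly cheaper at every problem. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
 \item\label{it:convex} $\Phi$ is convex;
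 \item\label{it:cea} CEA is audit-minimal;
 \item\label{it:some} some rule is audit-minimal;
 \item\label{it:ete} some rule is audit-minimal among ETE rules.
\end{enumerate}
If $\Phi$ is strictly convex, then $A_F(E,r)>A_{\CEA}(E,r)$ for every rule $F$ and every problem with $F(E,r)\ne\CEA(E,r)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:attain} gives DSIC and the cost. Let $F$ satisfy ETE and $A_F\le A_{\CEA}$ everywhere. Fix $E$. We show that $F(r)=\CEA(r)$ by induction on the number of reports below $H$.

If $r_i=L$, then $F_i(r)\le L=\CEA_i(r)$. If $L<r_i<H$, the two rules agree at $(H,r_{-i})$ by induction. Both then attain the floor \eqref{eq:floor} at that profile, so \eqref{eq:cap} gives $F_i(r)=\CEA_i(r)$. Thus each claimant reporting below $H$ receives no more under $F$ than under CEA, and contributes the same amount to $\sum_i\Phi$ under both. The remaining claimants, if any, receive a common award $h$ under $F$ and a common award $h^*\ge L$ under CEA. Efficiency gives $h\ge h^*$. The inequalities $\sum_i\Phi(F_i(r))\le A_F(r)\le A_{\CEA}(r)$ give $\Phi(h)\le\Phi(h^*)$, so $h=h^*$. Hence $F(r)\le\CEA(r)$, and efficiency gives equality. This argument also covers the initial profile $(H,\ldots,H)$.

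Lemma~\ref{lem:convex} gives \ref{it:convex}$\Rightarrow$\ref{it:cea}, \ref{it:some}$\Rightarrow$\ref{it:convex}, and the last sentence of the theorem. Clearly \ref{it:cea} implies \ref{it:some} and \ref{it:ete}.

\emph{\ref{it:ete}$\Rightarrow$\ref{it:convex}.} By the first part, the rule in \ref{it:ete} must be CEA. Suppose that $\Phi$ is not convex. We construct an ETE rule $G$ that is cheaper than CEA at one problem. By \eqref{eq:nonconvex} and continuity, there are $y<a<b<w$ in $[L,H]$ with
\[
 a+b=y+w,\qquad \Phi(y)+\Phi(w)<\Phi(a)+\Phi(b).
\]
Let $E=a+b+(n-2)L$ and $B=\{r:r_1\le a,\ r_j=L\text{ for all }j\ge3\}$. At this estate and on $B$, let
\[
 G_2(r)=\min\{r_2,a+b-L\},\qquad G_1(r)=\min\{r_1,a+b-G_2(r)\},\qquad G_j(r)=L\quad(j\ge3).
\]
Everywhere else let $G=\CEA$. This is a rule. It satisfies ETE, because on $B$ a report of $L$ is paid $L$, and equal reports by claimants $1$ and $2$ are paid in full. For $j\ge2$, the award $G_j$ is nondecreasing and $1$-Lipschitz in $r_j$. The award $G_1$ is nondecreasing in $r_1$: it is at most $a$ on $B$, and it exceeds $a$ once an increase in $r_1$ takes the profile out of $B$.

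At other estates use $\alpha^*$. At $E$, first spot-audit each $j\ge2$ for $r_j$, independently, and let $s$ be the resulting profile. If $s\in B$, spot-audit claimant $1$ for $G_1(s)$. If $s\notin B$ and $r_1>L$, check her at level $r_1$ until she fails or has passed $K$ times, where $(1-\theta)^K\le p/(p+H)$. Then stop.

Claimant $1$ cannot affect $s_{-1}$ and does not gain by understating. An overstatement with $s\in B$ gains $(G_1(s)-c_1)_+$ if it escapes, and \eqref{eq:escape} deters it. Any other overstatement gains at most $H$, and the $K$ checks deter it. Now take $j\ge2$. When $s\in B$, her award does not depend on whether claimant $1$ is corrected. Her payoff is thus the same as if claimant $1$ always faced the $K$ checks, in which case the others' final claims are independent of $j$'s report and audit. Given those claims, understating does not help, and overstating gains at most $r_j-c_j$, which \eqref{eq:escape} deters. So $G$ is DSIC.

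At $r=(a,w,L,\ldots,L)$, this policy costs $\Phi(y)+\Phi(w)$, whereas $A_{\CEA}(r)=\Phi(a)+\Phi(b)$. Hence \ref{it:ete} fails.
\end{proof}

The next conditions can be read directly from the cost and the sanction. None involves the accuracy of a check.

\begin{corollary}[Costs that select CEA]\label{cor:costs}
Let all claimants be identical. Then $\Phi$ is strictly convex, and CEA is the unique audit-minimal rule, in each of the following cases:
\begin{enumerate}[label=(\roman*)]
 \item $k$ is convex on $[L,H]$;
 \item $k$ is differentiable on $(L,H)$ and $pk'\ge2k$ there, as holds if $\inf k'>0$ and $p\ge2k(H)/\inf k'$;
 \item $k(t)=\kappa_0+\kappa_1(t-L)$ for $t>L$, where $\kappa_0\ge0$, $\kappa_1>0$, and $p\kappa_1\ge2\kappa_0$.
\end{enumerate}
If instead $p\kappa_1<2\kappa_0$ in (iii), no rule is audit-minimal, even among ETE rules.
\end{corollary}

\begin{proof}
(i) Extend $k$ by zero below $L$; it remains convex. By Tonelli's theorem,
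\[
 \Phi(x)=\int_0^\infty k(x-z)\psi'(z)\,dz,
\]
a mixture of convex functions of $x$. If $L\le x<y\le H$ and $z\in(x-L,y-L)$, the function $k(\cdot-z)$ is not affine on $[x,y]$. Since $\psi'>0$ almost everywhere on $(0,\infty)$, $\Phi$ is strictly convex.

(ii) Put $\chi(z)=\theta p^2\psi(z)-pz_++z_+^2$. This function vanishes for $z\le0$ and has derivative zero at $0$. By \eqref{eq:psi}, $\chi''>0$ on each piece of $(0,\infty)$, and $\chi'$ jumps only upward. So $\chi$ is convex, and strictly convex on $[0,\infty)$. Now
\[
 \theta p^2\Phi(x)=\int\bigl[p(x-t)_+-(x-t)_+^2\bigr]\nu(dt)+\int\chi(x-t)\,\nu(dt).
\]
The first integral has derivative $pk(x)-2\int_L^xk$ on $(L,H)$, which is nondecreasing by assumption. The second is strictly convex, because for $x<y$ and $t<y$ the function $\chi(\cdot-t)$ is not affine on $[x,y]$.

(iii) Here $\Phi(L+z)=\kappa_0\psi(z)+\kappa_1\int_0^z\psi$. Its derivative has no downward jumps, and on each piece \eqref{eq:psi} gives
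\begin{equation}\label{eq:affine}
 \Phi''(L+z)=\psi'(z)\Bigl(\kappa_1-\frac{2\kappa_0}{p+z}\Bigr).
\end{equation}
This is positive for $z>0$ if $p\kappa_1\ge2\kappa_0$, and negative for small $z$ otherwise. Apply Theorem~\ref{thm:cea}.
\end{proof}

The later rounds of $\alpha^*$ are never reached under truthful reporting, but they cannot simply be dropped. Let $n=2$, $L=0$, and $H=E=2$, and let both claimants report $2$ when their claims are $1$ and $0$. The first round checks nobody above level $1$, so claimant $1$ is safe. Her opponent is exposed with probability $1/(1+p)$. Without a second round she would then collect $2$, while honesty pays her $1$.

The floor also measures the expense of proportional division, extended to pay claims in full when the estate allows.

\begin{corollary}[Cost of proportionality]\label{cor:prop}
Let all claimants be identical, with $L=0$ and $k(t)=\kappa t$. For every accuracy, every sanction, and every problem with $E>0$,
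\[
 A_P(E,r)\ \ge\ \frac{\sum_jr_j-\max_jr_j}{E}\;A_{\CEA}(E,r).
\]
\end{corollary}

\begin{proof}
Call the fraction $\beta$. We may assume that $\beta>0$ and that $A_P(E,r)$ is finite. Put $x=P(r)$. For all $t\le r_i$ we have $P_i(t,r_{-i})\le t/\beta$, and in particular $\beta x_i\le r_i$. The first inequality in \eqref{eq:floor} gives
\[
 A_P(r)\ge\sum_i\kappa\int_0^{\beta x_i}\psi(x_i-t/\beta)\,dt=\beta\sum_i\Phi(x_i).
\]
The last sum is at least $A_{\CEA}(r)$ by \eqref{eq:value} and Corollary~\ref{cor:costs}(i).
\end{proof}

If the estate covers a tenth of the claims and nobody holds more than a tenth of them, proportional division is therefore at least nine times as costly to enforce. No increase in the sanction removes this gap.

We now let technologies differ. Partition $N$ into \emph{classes} whose members share a claim interval, and consider technologies that are constant within each class.

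\begin{theorem}[Enforcement characterization of fixed-path rules]\label{thm:path}
Let every class have at least two members.
\begin{enumerate}[label=(\alph*)]
 \item An audit-minimal rule exists if and only if every $\Phi_i$ is convex.
 \item A rule is the unique audit-minimal rule for some choice of technologies if and only if it is $F^g$ for a path $g$ whose coordinates agree within each class.
\end{enumerate}
In the ``if'' part of (b), checks can be taken to be perfect and the sanction of each class can be prescribed arbitrarily.
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:convex}(ii) and (iii). If an audit-minimal rule exists and is unique, it must then be the rule in Lemma~\ref{lem:convex}(ii). This proves the ``only if'' part of (b).

Conversely, fix the path and the sanctions, and set every accuracy to $1$. We construct the cost function of one claimant from her coordinate of the path and her sanction, so that members of a class get the same function. Drop her subscript and define
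\[
 \gamma(x)=\min\{\lambda:g(\lambda)\ge x\},\qquad x\in[L,H].
\]
Since $g$ is continuous, $\gamma$ is strictly increasing and left-continuous, with $\gamma(L)=0$. Write $\gamma(x)=\sigma([L,x))$ for a finite measure $\sigma$ on $[L,H)$. The function
\[
 \Gamma(x)\equiv\int_L^x\gamma=\int(x-t)_+\,\sigma(dt)
\]
is strictly convex on $[L,H]$. As $\gamma(x)\le\lambda$ exactly when $x\le g(\lambda)$, the minimizer of $\Gamma(x)-\lambda x$ is $g(\lambda)$. By Lemma~\ref{lem:convex}(i), it suffices to find a cost function with $\Phi=\Gamma$.

We need a solution $\nu$ of this convolution equation that is a positive measure. The standard renewal identity supplies one \citep[Ch.~XI]{Feller1971}. Let $Y_1,Y_2,\ldots$ be independent positive random variables with
\[
 \Pr(Y_m>z)=\frac{p^2}{(p+z)^2}=p\,\psi'(z)\qquad(z\ge0),
\]
where $\psi'(0)$ is the right derivative. Put $S_0=0$ and $S_m=Y_1+\cdots+Y_m$, and let $W$ be the sum of the laws of $S_0,S_1,\ldots$. The measure $W$ is finite on bounded sets, because $\Pr(S_m\le z)\le\Pr(Y_1\le z)^m$. For each $z\ge0$, almost surely exactly one $m$ has $S_m\le z<S_{m+1}$. Therefore $p\int_{[0,z]}\psi'(z-u)\,W(du)=1$. Integrating in $z$ gives
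\[
 p\int\psi(z-u)\,W(du)=z_+\qquad\text{for every real }z.
\]
Let $\nu$ be the restriction to $[L,H)$ of $p$ times the convolution $\sigma*W$. It is finite. Since $W$ has a unit atom at zero, $\nu\ge p\sigma$, so $k(t)=\nu([L,t))$ is strictly increasing. For $x\le H$,
\[
 \Phi(x)=p\iint\psi(x-t-u)\,W(du)\,\sigma(dt)=\int(x-t)_+\,\sigma(dt)=\Gamma(x).\qedhere
\]
\end{proof}

For example, suppose that $k_i(t)=\kappa(t-L_i)$ and accuracy is common. Then $\Phi_i'(x)=\kappa\psi_i(x-L_i)$ is the same increasing function of $(x-L_i)/p_i$ for everyone. By Lemma~\ref{lem:convex}(i), the unique audit-minimal rule pays $\min\{r_i,L_i+\lambda p_i\}$. Certified amounts come first, and the rest is divided by weighted CEA with the sanctions as weights.

Classes of one must be excluded from Theorem~\ref{thm:path}. Take two claimants with claims in $[0,1]$, $\theta_i=p_i=1$, $k_1(t)=16t$, and $k_2(t)=2+t$ for $t>0$. By \eqref{eq:affine}, $\Phi_1''\ge4$ and $-3\le\Phi_2''<0$, so $\Phi_1(x)+\Phi_2(E-x)$ is strictly convex in $x$. For each $E$, a path through the minimizer at $r=(1,1)$ then yields the unique minimizer in \eqref{eq:value} at every $r$. Incentives are imposed estate by estate, so these minimizers form the unique audit-minimal rule. At $r=(1,1)$, the first-order condition gives the awards $(1/7,0)$ for $E=1/7$ and $(1/15,1)$ for $E=16/15$. Claimant $1$ loses when the estate grows, which no fixed-path rule allows.

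We end with priors. Whenever every $\Phi_i$ is convex, one rule and one policy attain \eqref{eq:value} at all problems, so they minimize expected cost under every distribution of estates and claims. Under strict convexity a single prior already pins down the awards. By Lemma~\ref{lem:convex}(i), any rule and DSIC policy with the same expected cost must pay $F^g$ almost surely.

\section{Conclusion}

When establishing a larger claim costs more, the enforcement argument for CEA extends from two claim values to an interval, and it no longer needs equal treatment as a premise. Cost minimization forces each award to be a capped claim, and strict convexity of the enforcement cost makes the caps of identical claimants equal. When convexity fails for identical claimants, no other rule takes the place of CEA. Differences across classes of two or more claimants can make any classwise symmetric fixed-path rule the unique choice, and no rule outside that family.

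These results use checks that never reject a true assertion and whose accuracy does not depend on the size of the lie. They also use fixed sanctions, awards that depend only on corrected claims, and the freedom to audit again after a lie is found. We have not determined what is selected under Bayesian incentive constraints or when honest claimants can be falsely accused.

\end{document}
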